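# Model Checking below $2^k$ in Propositional Dependence Logic: Laminar Formulas with Few Splits and Formulas with Few Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking (MC) in propositional dependence logic takes time $O^\star(4^k)$ on teams of size $k$ (Mahmood and Meier, 2019), and inclusion–exclusion lowers this to $O^\star(2^k)$. We study when the base 2 can be beaten. A formula is *laminar* if it is built from $r$-coherent components by split-junctions and by conjunctions with components. This covers every formula in which no conjunction has splits on both sides. For all fixed $r$ and $s$, we check laminar formulas with $s$ splits deterministically in time $O^\star((2-\varepsilon)^k)$, where $\varepsilon=\varepsilon(r,s)>0$. The underlying algorithm counts, in time $O^\star((2-\varepsilon)^n)$, the partitions of an $n$-element set into $s$ parts that each satisfy their own $r$-CNF. This extends the recent algorithms of Pratt and of Zamir for graph $s$-colouring to hypergraphs of bounded rank, to a different constraint system for every colour, and to deterministic counting. The main tool is a compression lemma for set functions that vanish on many disjoint local patterns. We also beat $2^k$ for arbitrarily nested formulas with a fixed number of dependence atoms. A saving independent of that number, or of $r$, would give a saving for $q$-SAT independent of $q$.

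**Keywords:** Propositional Dependence Logic · Model Checking · Exact Exponential Algorithms · Colouring

## 1 Introduction

Dependence logic [23] evaluates formulas on sets of assignments, called *teams*. Its atom $\mathsf{dep}(X;Y)$ expresses a functional dependency. Its disjunction, the *split-junction*, asks for a division of the team into two parts, one for each disjunct. The search for such divisions makes model checking NP-complete already in the propositional variant PDL [11].

**Example 1.** A table of bookings was merged from three offices. Office $i$ enforced a conjunction $\kappa_i$ of functional dependencies. The first two offices share a building, so together they also obeyed $\kappa_0=\mathsf{dep}(\{\texttt{Room},\texttt{Time}\};\texttt{Event})$. The table is consistent with this history exactly if it satisfies
$$\bigl(\kappa_0\land(\kappa_1\lor\kappa_2)\bigr)\lor\kappa_3 .$$
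This formula is laminar and has two splits, however many dependencies the $\kappa_i$ contain.

Mahmood and Meier [19] classified MC under eight parameters. All their tractability results for MC derive from one algorithm, which takes time $O^\star(4^k)$ on a team of size $k$. They also showed that two splits suffice for NP-hardness, pointed to the $2^k$ candidates for a single split as the source of the difficulty, and proposed to study combinations of parameters. This leads to the question treated here: if the number of splits is bounded, can one spend exponentially less time than there are subteams?

The question contains a well-known special case. Deciding whether an $n$-vertex graph is $s$-colourable is an instance of MC with $n$ rows and $s-1$ splits. Until 2026, time $O^\star((2-\varepsilon)^n)$ was known for this problem only for $s\le 6$ [25].

**Applications.** Functional dependencies are 2-coherent, and denial constraints on $r$ tuples are $r$-coherent. Our main result therefore applies to dividing a relation into a fixed number of fragments, each with its own integrity constraints. It also applies to many vertex partition problems (Corollary 11).

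**Contributions.** Table 1 lists the results. The main ones are Theorem 13 on laminar formulas and the counting theorem behind it, Theorem 10.

| Problem | Fixed | Time | Result |
|---|---|---|---|
| MC, all formulas | nothing | $O^\star(2^k)$ | Prop. 12 |
| MC, $r$-laminar formulas with $s$ outer splits | $r,s$ | $O^\star((2-\varepsilon)^k)$ | Thm. 13 |
| MC, formulas with $d$ dependence atoms | $d$ | $O^\star((2-\varepsilon)^k)$ | Thm. 15 |
| Counting partitions into $s$ parts, each with its own $r$-CNF | $r,s$ | $O^\star((2-\varepsilon)^n)$ | Thm. 10 |

*Table 1. All algorithms are deterministic. The constant $\varepsilon>0$ depends on the fixed quantities; Theorem 16 concerns this dependence.*

The new ingredient is Lemma 7. Inclusion–exclusion writes the number of partitions as a sum of $2^n$ products, with one factor for each part. A single clause gives only a weak linear relation among the values of its factor. The lemma combines many such relations, by means of a checksum, so that the factor becomes independent of one summation variable. The range of that variable can be made arbitrarily large while the overhead stays constant. Once every factor ignores a variable of its own, the sum is a weighted hyperclique count, for which faster algorithms are now available.

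**Related work.** Coherence is due to Jarmo Kontinen [18], who also showed that a disjunction of three dependence atoms can be NP-complete to check. Further work on coherence and data complexity includes [1, 10, 13]. It concerns complexity classes rather than the base of the exponential.

The $O^\star(2^n)$ bound for set partitioning is due to Björklund, Husfeldt and Koivisto [5]. Pratt [20] and Zamir [26] independently beat it for graph $s$-colouring for every fixed $s$. These are the closest earlier results. Pratt's algorithm is randomised and decides colourability of one graph. To our knowledge, no such bound was known for all $s$ for hypergraphs, or when each colour has its own graph.

Another line of work uses three-way partitioning of arbitrary set families and assumes the asymptotic rank conjecture [2]. Chen, Mao and Zhang [7] report a lower bound of Liu by which the tensor in question has essentially full asymptotic rank. They also refute the set cover conjecture, which concerns listed sets of bounded size. Our parts have linear size and are described by constraints.

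We use the recent refutation of the hyperclique hypothesis by Fischer [12]; see Chan, Itakura, Ma and Yu [6] for the 3-uniform case. Hypercliques are applied to covering problems with multipartite holes in [27]. The checksum in Lemma 7 is that of Varshamov and Tenengolts [22]. Theorem 15 adapts trimmed Möbius inversion [4] and the degree-gap arguments of [8, 14].

**Organisation of the article.** Section 2 fixes notation and recalls the algorithmic tools. Section 3 proves the compression lemma and the counting theorem. Section 4 treats model checking, and Section 5 lists open questions. Proofs of results marked with ($\star$) are in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a statement $E$, the value $[E]$ is 1 if $E$ holds and 0 otherwise. Logarithms are binary. The notation $O^\star$ hides a polynomial in the input length, whose degree may depend on the quantities declared fixed. All algorithms may use exponential space.

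### 2.1 Propositional Dependence Logic

PDL-formulas are given by
$$\varphi::=\top\mid\bot\mid x\mid\neg x\mid\mathsf{dep}(X;Y)\mid\varphi\land\varphi\mid\varphi\lor\varphi,$$
where $X,Y$ are finite sets of variables. A *team* is a set of assignments, which we also call *rows*. A team $T$ satisfies

- a literal or constant if every row satisfies it;
- $\mathsf{dep}(X;Y)$ if any two rows that agree on $X$ agree on $Y$;
- $\varphi\land\psi$ if it satisfies both conjuncts;
- $\varphi\lor\psi$ if $T=T_1\cup T_2$ with $T_1\models\varphi$ and $T_2\models\psi$.

The *arity* of $\mathsf{dep}(X;Y)$ is $|X|$. A negated dependence atom is treated as $\bot$. Every formula holds in the empty team and is *downward closed*, that is, preserved under taking subteams. Hence splits may be assumed disjoint. The problem MC asks whether $T\models\Phi$ for given $T$ and $\Phi$. Throughout, $k=|T|$.

**Definition 2.** A formula is *$r$-coherent* if it holds in a team whenever it holds in all subteams of size at most $r$. The *$r$-laminar* formulas are given by
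$$\lambda::=\kappa\mid\kappa\land\lambda\mid\lambda\lor\lambda,$$
where the *components* $\kappa$ are $r$-coherent. Splits outside the components are *outer splits*. A laminar formula is given together with this decomposition.

Split-free formulas are 2-coherent. So, up to the order of conjuncts, a formula is 2-laminar whenever none of its conjunctions has splits on both sides. Formulas without dependence atoms are 1-coherent, so their splits need not be counted.

### 2.2 Set Functions

Let $V$ be a set of $n$ elements. The *zeta transform* of $g\colon2^V\to\mathbb Z$ is $\hat g(X)=\sum_{S\subseteq X}g(S)$. The *cover product* of $f$ and $g$ maps $S$ to $\sum_{A\cup B=S}f(A)g(B)$, and its zeta transform is $\hat f\hat g$. The *subset convolution* is the same sum restricted to disjoint $A,B$. All values below have polynomially many bits.

**Proposition 3.**

1. (Yates [24]) A Kronecker product of square integer matrices of bounded size can be applied to a vector of length $D$ in time $O^\star(D)$.
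2. (Björklund, Husfeldt, Kaski and Koivisto [3, 4]) Let $\mathcal D\subseteq2^V$ be closed under subsets. Given two functions on $\mathcal D$, their cover product and subset convolution on $\mathcal D$ can be computed in time $O^\star(|\mathcal D|)$.

**Definition 4.** A *hyperclique sum* of order $h$ and width $N$ is an expression
$$\sum_{x\in[N]^h}A_1(x)\cdots A_h(x)$$
in which $A_i$ does not depend on $x_i$. Each $A_i$ is given as a table of $N^{h-1}$ integers.

**Proposition 5 ($\star$, Fischer [12]).** For every $h\ge3$ there is $\eta\in(0,1]$ such that hyperclique sums of order $h$ and width $N$ with $\ell$-bit entries can be evaluated deterministically in time $N^{h-\eta}\cdot\mathrm{poly}(\ell,\log N)$.

## 3 Counting Partitions under Local Constraints

### 3.1 Set Functions with Gaps

**Definition 6.** A *gap* of $g\colon2^V\to\mathbb Z$ is a pair $(B,P)$ with $\emptyset\ne B\subseteq V$ and $P\subseteq B$ such that $g(S)=0$ whenever $S\cap B=P$. We call $B$ its *block*. A set $S$ *avoids* the gap if $S\cap B\ne P$.

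A gap yields a linear relation for the zeta transform. For $W\subseteq V\setminus B$, Möbius inversion gives
$$\sum_{Q\subseteq P}(-1)^{|P\setminus Q|}\,\hat g(Q\cup W)=\sum_{W'\subseteq W}g(P\cup W')=0.\tag{1}$$

The next lemma recovers every value of $\hat g$ from a fraction $2/L$ of the values. The essential point is that the number of terms needed, $2^r$, does not depend on $L$.

**Lemma 7 (Compression).** For all integers $r\ge1$ and $L\ge2$ there is $t$ with the following property. Let $B_1,\dots,B_t\subseteq V$ be disjoint nonempty sets of size at most $r$ with union $U$, and let $P_l\subseteq B_l$. Then there are a family $\mathcal K\subseteq2^U$ and a matrix $M\in\{0,1,-1\}^{2^U\times\mathcal K}$ such that:

1. $|\mathcal K|\le2\cdot2^{|U|}/L$, and $\mathcal K$ contains every subset of $U$ that avoids all $(B_l,P_l)$.
2. Every row of $M$ has at most $2^r$ nonzero entries.
3. If $g$ has all the gaps $(B_l,P_l)$, then for all $X\subseteq U$ and $Y\subseteq V\setminus U$,
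$$\hat g(X\cup Y)=\sum_{K\in\mathcal K}M[X,K]\,\hat g(K\cup Y).$$

*Proof.* Choose $u$ with $L(1-2^{-r})^u\le1/L$, and put $t=Lu$. For $X\subseteq U$ define
$$Z(X)=\{l\in[t]\mid X\cap B_l=P_l\},\qquad \mathrm{cs}(X)=\sum_{l\in Z(X)}l\ \bmod L .$$
Call $X$ *rich* if $Z(X)$ meets every residue class modulo $L$. For a uniformly random $X$, the events $l\in Z(X)$ are independent and have probability at least $2^{-r}$. Each residue class has $u$ members in $[t]$. So at most a fraction $1/L$ of all $X$ are not rich.

Let $a$ be a residue that $\mathrm{cs}$ takes least often, and put
$$\mathcal K=\{X\subseteq U\mid X\text{ is not rich, or }\mathrm{cs}(X)=a\}.$$
This family has the required size. A set avoiding all gaps has $Z(X)=\emptyset$ and is not rich. This proves the first item.

For $X\in\mathcal K$, let row $X$ have the single nonzero entry $M[X,X]=1$. Any other $X$ is rich, so some $l\in Z(X)$ satisfies $l\equiv\mathrm{cs}(X)-a \pmod L$. For $Q\subsetneq P_l$ put $X_Q=(X\setminus B_l)\cup Q$. Then $Z(X_Q)=Z(X)\setminus\{l\}$, so $\mathrm{cs}(X_Q)=a$ and $X_Q\in\mathcal K$. By (1),
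$$\hat g(X\cup Y)=\sum_{Q\subsetneq P_l}(-1)^{|P_l\setminus Q|+1}\,\hat g(X_Q\cup Y).$$
These fewer than $2^r$ coefficients form row $X$. ∎

For fixed $r$ and $L$, the objects $\mathcal K$ and $M$ have bounded size and can be constructed by brute force.

**Theorem 8.** For all $h\ge3$ and $r\ge1$ there is $t$ with the following property. Let $g_1,\dots,g_h\colon2^V\to\mathbb Z$ each come with $mt$ gaps, where all $hmt$ blocks are pairwise disjoint and have size at most $r$. Let $\mathcal D_i$ be the family of sets avoiding the given gaps of $g_i$. Then $|\mathcal D_i|\le2^{n-m}$. Moreover, given each $g_i$ on $\mathcal D_i$ and an integer $w$, the sum
$$\Sigma=\sum_{X\subseteq V}w^{|X|}\prod_{i=1}^h\hat g_i(X)$$
can be computed deterministically in time $O^\star(2^{n-m})$.

*Proof.* Take $\eta$ from Proposition 5 and put $c=2^r+2$. Choose an integer $L\ge4$ with $L^\eta\ge2c^h$, and take $t$ from Lemma 7. Divide the gaps of $g_i$ into $m$ groups of $t$ gaps. For group $j$, the lemma provides $U_{ij}$, $\mathcal K_{ij}$ and $M_{ij}$. Put $U_i=\bigcup_jU_{ij}$ and $V_0=V\setminus\bigcup_iU_i$.

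*Stored values.* Let
$$\mathcal E_i=\{X\subseteq V\mid X\cap U_{ij}\in\mathcal K_{ij}\text{ for all }j\in[m]\}.$$
Then $\mathcal D_i\subseteq\mathcal E_i$ and $|\mathcal E_i|\le2^n(2/L)^m\le2^{n-m}$. The function $g_i$ vanishes outside $\mathcal D_i$. So $\hat g_i$ on $\mathcal E_i$ is obtained from $g_i$ on $\mathcal E_i$ by applying the matrix $([S\subseteq X])_{X,S\in\mathcal E_i}$. This matrix is a Kronecker product, with one factor for each $\mathcal K_{ij}$ and one for each element outside $U_i$. By Proposition 3, we can compute and store $\hat g_i$ on $\mathcal E_i$ within the time bound.

*Expansion.* Applying Lemma 7 to the $m$ groups of $g_i$ in turn gives
$$\hat g_i(X)=\sum_{K_1,\dots,K_m}\Bigl(\prod_{j=1}^m M_{ij}[X\cap U_{ij},K_j]\Bigr)\,\hat g_i\bigl((X\setminus U_i)\cup K_1\cup\dots\cup K_m\bigr).$$
Substitute this into $\Sigma$. A term of the resulting sum is specified by the set $Y=X\cap V_0$ and by one nonzero entry of each matrix $M_{ij}$.

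*Packets.* Cut the nonzero entries in each column of $M_{ij}$ into *packets* of exactly $L$ entries. Fill up the last packet of a column with dummy entries that have coefficient 0 and an arbitrary row. A packet $p$ then has a column $K(p)$ and, for each position $a\in[L]$, a row $X(p,a)$ and a coefficient $\mu(p,a)$. The number of packets of $M_{ij}$ is at most
$$2^r2^{|U_{ij}|}/L+|\mathcal K_{ij}|\le c\,2^{|U_{ij}|}/L .$$
Hence there are at most $2^n(c/L)^{hm}$ ways to choose $Y\subseteq V_0$ and one packet $p_{ij}$ of each matrix.

Fix such a choice. It remains to sum over the positions $x_i=(x_{i1},\dots,x_{im})\in[L]^m$ for $i\in[h]$. The contribution to $\Sigma$ is
$$w^{|Y|}\sum_{x_1,\dots,x_h}\ \prod_{i=1}^hC_i(x_i)\,G_i(x),$$
where
$$C_i(x_i)=\prod_j\mu(p_{ij},x_{ij})\,w^{|X(p_{ij},x_{ij})|},$$
$$G_i(x)=\hat g_i\Bigl(Y\cup\bigcup_jK(p_{ij})\cup\bigcup_{i'\ne i}\bigcup_jX(p_{i'j},x_{i'j})\Bigr).$$
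The value $G_i(x)$ is a stored value and does not depend on $x_i$. Put $A_i(x)=G_i(x)\,C_{i+1}(x_{i+1})$, with indices modulo $h$. The contribution is then $w^{|Y|}$ times a hyperclique sum of order $h$ and width $L^m$.

Writing down its tables and evaluating it takes time $O^\star(L^{m(h-\eta)})$. Up to polynomial factors, the total time is
$$2^n(c/L)^{hm}L^{m(h-\eta)}=2^n(c^hL^{-\eta})^m\le2^{n-m}.\qquad∎$$

### 3.2 Nested Colourings

We regard the elements of $V$ as Boolean variables. A set $S\subseteq V$ satisfies a CNF if its indicator vector does. An $r$-CNF has at most $r$ literals in each clause.

**Definition 9.** An *$(r,s)$-colouring instance* consists of a set $V$, a rooted tree with at most $s$ nodes, and an $r$-CNF $\Gamma_\alpha$ over $V$ for every node $\alpha$. At inner nodes, all literals must be negative. A *colouring* maps $V$ to the leaves. It is *proper* if, for every node $\alpha$, the set of elements mapped into the subtree of $\alpha$ satisfies $\Gamma_\alpha$.

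If the tree is a star whose root has no clauses, then the proper colourings are the ordered partitions of $V$ in which each part satisfies its own $r$-CNF.

**Theorem 10.** For all $r,s$ there is $\varepsilon>0$ such that the proper colourings of an $(r,s)$-colouring instance on $n$ elements can be counted deterministically in time $O^\star(2^{(1-\varepsilon)n})$.

*Proof.* We may assume $s\ge3$. Define the *weight* of an instance as $\sum_\alpha(1+r_\alpha)$, where $r_\alpha$ is the largest size of a clause of $\Gamma_\alpha$, or 0 if there is no clause. The weight is at most $s(r+1)$. By induction on $p$, we find a constant $\varepsilon_p\in(0,1]$ that works for all instances of weight at most $p$.

Delete tautological clauses. If there is an empty clause, or if $V$ violates the CNF of the root, return 0. If otherwise the root is the only node, return 1. This settles $p=1$.

Let $p>1$ and put $\beta=\varepsilon_{p-1}/(2r\log s)$. For each child of the root, greedily choose a maximal set of variable-disjoint clauses of its CNF.

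*Case 1: some child of the root is an inner node without clauses.* Delete it and attach its children to the root. This preserves the proper colourings and lowers the weight.

*Case 2: some child $\alpha$ has a clause, but fewer than $\beta n$ clauses were chosen for it.* Let $C$ be the set of variables in the chosen clauses. Then $|C|\le r\beta n$, and $C$ meets every clause of $\Gamma_\alpha$. Try all colourings of $C$, of which there are at most $s^{|C|}\le2^{\varepsilon_{p-1}n/2}$.

Each of them determines the values of the variables in $C$ in every CNF. Substituting these values leaves an instance on $V\setminus C$ in which $r_\alpha$ has decreased and no clause has grown. Solve these instances by induction and add the results. This takes time $O^\star(2^{(1-\varepsilon_{p-1}/2)n})$.

*Case 3: neither case applies.* Then every child of the root is either a leaf without clauses, which we call *free*, or has at least $\beta n$ variable-disjoint clauses. Let $f$ be the number of free children.

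For a node $\alpha$ and $S\subseteq V$, let $N_\alpha(S)$ count the maps from $S$ to the leaves of the subtree of $\alpha$ that satisfy the conditions of all nodes in this subtree. At a leaf, $N_\alpha(S)=[S\text{ satisfies }\Gamma_\alpha]$. At an inner node, $N_\alpha$ is this indicator times the subset convolution of the functions of its children.

Let $z$ be a parameter. For every non-free child $\alpha$ of the root, take the function $S\mapsto z^{|S|}N_\alpha(S)$. Add copies of $S\mapsto[S=\emptyset]$ until there are exactly $s$ functions $g_1,\dots,g_s$. Consider
$$R(z)=\sum_{X\subseteq V}(-1)^{n-|X|}(1+z)^{f|X|}\prod_{i=1}^s\hat g_i(X).$$
Here $(1+z)^{|X|}$ is the zeta transform of the function $S\mapsto z^{|S|}$ belonging to a free child. By inclusion–exclusion, $R(z)$ is the sum of $\prod_\alpha z^{|S_\alpha|}N_\alpha(S_\alpha)$ over all covers of $V$ by sets $S_\alpha$, one for each child of the root. A cover is a partition exactly if its sizes add up to $n$. So the number of proper colourings is the coefficient of $z^n$ in $R$. We obtain it by interpolation from $R(0),\dots,R(sn)$.

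To evaluate $R$, we use Theorem 8 with $h=s$ and $w=-(1+z)^f$. A clause of $\Gamma_\alpha$ with variable set $B$ and negated variables $P$ gives a gap $(B,P)$ of the function of $\alpha$. The added functions have the gap $(\{v\},\{v\})$ for every $v$. So every $g_i$ has at least $\beta n$ gaps with disjoint blocks.

Put $m=\lfloor\beta n/(srt)\rfloor$, and greedily select $mt$ of these gaps for each function, keeping all selected blocks disjoint. This succeeds because fewer than $smtr\le\beta n$ elements are in use before any step, and each of them excludes at most one candidate.

It remains to compute $g_i$ on $\mathcal D_i$. For leaves and for the added functions, each value takes polynomial time. For an inner node, all gaps have the form $(B,B)$, so $\mathcal D_i$ is closed under subsets. Proposition 3 then computes the functions $N_\alpha$ of its subtree on $\mathcal D_i$, from the leaves upwards, in time $O^\star(|\mathcal D_i|)$.

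Thus Case 3 takes time $O^\star(2^{n-m})$, and $\varepsilon_p=\min\{\varepsilon_{p-1}/2,\ \beta/(srt)\}$ suffices. ∎

**Corollary 11.** For all $r,s$ there is $\varepsilon>0$ such that the following objects on $n$ vertices can be counted deterministically in time $O^\star((2-\varepsilon)^n)$:

1. the colourings of a graph, or of a hypergraph with edges of size at most $r$, with $s$ colours and no monochromatic edge, also subject to lists;
2. the *cooperative colourings* of $s$ such hypergraphs on one vertex set, that is, the partitions whose $i$-th part contains no edge of the $i$-th hypergraph;
3. the partitions of a graph into $s$ parts, where each part has its own list of forbidden induced subgraphs on at most $r$ vertices.

*Proof.* Use a star with $s$ leaves. For every vertex set $E$ forbidden in part $i$, give leaf $i$ the clause $\bigvee_{v\in E}\neg v$. ∎

## 4 Model Checking in PDL

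We begin with the bound that follows from standard techniques.

**Proposition 12.** MC can be solved in time $O^\star(2^k)$.

*Proof.* For every subformula $\psi$, compute the table $f_\psi(S)=[S\models\psi]$ for all $S\subseteq T$. Atoms are evaluated directly, and conjunctions are pointwise products. A split holds exactly where the cover product of the two tables is positive. Apply Proposition 3. ∎

### 4.1 Laminar Formulas

**Theorem 13.** For all $r,s$ there is $\varepsilon>0$ such that MC for $r$-laminar formulas with at most $s$ outer splits can be solved deterministically in time $O^\star((2-\varepsilon)^k)$. The same bound holds for arbitrary conjunctions of such formulas.

*Proof.* Conjunctions of $r$-coherent formulas are $r$-coherent. So every $r$-laminar formula can be written as $\kappa$ or as $\kappa\land(\lambda_1\lor\lambda_2)$, where $\kappa$ may be $\top$. Represent the first form by a leaf, and the second by a node with the trees of $\lambda_1$ and $\lambda_2$ below it. This gives a tree with at most $2s+1$ nodes and a component $\kappa_\alpha$ at each node $\alpha$.

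Put $V=T$. For each $E\subseteq T$ with $|E|\le r$ and $E\not\models\kappa_\alpha$, let $\Gamma_\alpha$ contain the clause $\bigvee_{v\in E}\neg v$. Proposition 12 finds these clauses in polynomial time. By coherence and downward closure, a subteam satisfies $\kappa_\alpha$ exactly if it satisfies $\Gamma_\alpha$.

Since splits may be assumed disjoint, $T$ satisfies the formula exactly if this instance has a proper colouring. Apply Theorem 10. A conjunction of laminar formulas is checked one conjunct at a time. ∎

Conversely, cooperative colouring of graphs is the special case of a disjunction of split-free formulas. The following variant of the reduction in [19, Thm. 17] shows this. It also shows that the combined parameter of splits and arity, proposed in [19], does not make MC tractable unless $\mathrm P=\mathrm{NP}$.

**Proposition 14.** Cooperative colourability of $s$ graphs on $n$ vertices reduces in polynomial time to MC with $n$ rows and a 2-laminar formula that has $s-1$ splits and atoms of arity 1. In particular, MC is NP-complete for two splits and arity 1.

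*Proof.* Take one row for each vertex. Let $x_u$ be true only in row $u$, and let $y_{uv}$ be true only in rows $u$ and $v$. A subteam violates $\mathsf{dep}(y_{uv};x_u)$ exactly if it contains both $u$ and $v$. So the formula $\bigvee_{i=1}^s\bigwedge_{uv\in E(G_i)}\mathsf{dep}(y_{uv};x_u)$ is as required. Three equal graphs give 3-colourability, and membership in NP is shown in [11]. ∎

### 4.2 Formulas with Few Dependence Atoms

We now allow arbitrary nesting and any number of splits, but bound the number of occurrences of dependence atoms. The atoms may be arbitrarily long, so this does not bound the size of the formula.

**Theorem 15.** For every $d$ there is $\varepsilon>0$ such that MC for formulas with at most $d$ occurrences of dependence atoms can be solved deterministically in time $O^\star((2-\varepsilon)^k)$.

*Proof.* Put $t_0=1$. For $j=0,\dots,d$ define
$$b_j=1+dt_j,\qquad\gamma_j=\frac{2^{-b_j}}{(d+1)b_j^2},$$
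and choose an integer $t_{j+1}>\max\{t_j,2\}$ with $d\log(t_{j+1})/t_{j+1}\le\gamma_j/2$.

Each occurrence of an atom $\mathsf{dep}(X;Y)$ partitions $T$ into *classes* of rows that agree on $X$. A row lies in at most $d$ classes, so one of the $d+1$ intervals $(t_j,t_{j+1}]$ contains none of their sizes. Fix $j$ such that this holds for a set $R$ of at least $k/(d+1)$ rows. Call a class *small* if its size is at most $t_j$, and *large* if its size exceeds $t_{j+1}$.

*Large classes.* For every large class, guess one of the $Y$-values occurring in it. Strengthen its atom by requiring that all rows of the subteam in this class have the guessed value. Then $T$ satisfies the formula exactly if it satisfies the strengthened formula for some guess. Since $\log(x)/x$ decreases for $x\ge3$, the number of guesses is at most
$$\prod_{C\text{ large}}|C|\le2^{dk\log(t_{j+1})/t_{j+1}}\le2^{\gamma_jk/2}.$$
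Fix a guess. The strengthened formula is still downward closed.

*Small classes.* For $v\in R$, let $B_v$ be the union of $\{v\}$ and the small classes containing $v$. Each $B_v$ has at most $b_j$ rows, and each row lies in at most $b_j$ of these sets. Greedily choose $R'\subseteq R$ with $|R'|\ge|R|/b_j^2$ such that the sets $B_v$ for $v\in R'$ are disjoint.

For every subformula $\psi$, every $v\in R'$ and every $S\subseteq T\setminus B_v$, we claim
$$S\cup\{v\}\models\psi\iff S\models\psi\text{ and }\{v\}\models\psi.\tag{2}$$
The forward direction is downward closure. The converse follows by induction on $\psi$. For a strengthened atom, the class of $v$ is either small and disjoint from $S$, or large with a prescribed value. For a split, $\{v\}$ satisfies one of the disjuncts, and we add $v$ to the corresponding part of $S$. The other cases are immediate.

*Smaller tables.* Let $\mathcal D=\{S\subseteq T\mid S\cap B_v\ne\{v\}\text{ for all }v\in R'\}$. Then
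$$|\mathcal D|\le2^k(1-2^{-b_j})^{|R'|}\le2^{(1-\gamma_j)k}.$$
For $e\in\mathbb Z^{R'}$, call a function $f$ *$e$-reducible* if $f(S\cup\{v\})=e_vf(S)$ for all $v\in R'$ and $S\subseteq T\setminus B_v$. Such a function is determined by $e$ and its values on $\mathcal D$. By Möbius inversion, $f$ is $e$-reducible exactly if $\hat f$ is $(1+e)$-reducible.

For $e$-reducible $f$, the map from $f|_{\mathcal D}$ to $\hat f|_{\mathcal D}$ is a Kronecker product. Each row of $T$ outside the sets $B_v$ contributes the usual $2\times2$ inclusion matrix. Each $B_v$ contributes the matrix with entries
$$[S\subseteq X]+e_v[S=\emptyset][v\in X]\qquad(X,S\subseteq B_v,\ \ X,S\ne\{v\}).$$
These integer matrices are unitriangular. By Proposition 3, both the map and its inverse take time $O^\star(|\mathcal D|)$.

By (2), the table $f_\psi$ is $e$-reducible for $e_v=f_\psi(\{v\})$, and this vector is computable in polynomial time. The cover product of an $e$-reducible and an $e'$-reducible function is $(e+e'+ee')$-reducible, because zeta transforms multiply. So the algorithm of Proposition 12 can be run on $\mathcal D$ alone, and the value at $T$ can be recovered at the end. Over all guesses, the time is $O^\star(2^{(1-\gamma_j/2)k})$, and $\gamma_j\ge\gamma_d>0$. ∎

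The proof does not use that the values are Boolean. Hence every fixed quantifier-free formula of first-order dependence logic can be checked in time $O^\star((2-\varepsilon)^k)$, for some $\varepsilon>0$ depending on the formula.

### 4.3 Uniform Savings

**Theorem 16 ($\star$).** Let $0<\varepsilon<1$. Suppose that MC can be solved in time $O^\star(2^{(1-\varepsilon)k})$ in one of the following senses:

1. for every fixed $d$, on formulas with at most $d$ occurrences of dependence atoms; or
2. for every fixed $r$, on disjunctions of two $r$-coherent formulas.

Then $q$-SAT on $n$ variables can be solved in time $O^\star(2^{(1-\varepsilon/2)n})$ for every $q$.

The conclusion contradicts the strong exponential time hypothesis [16]. So any improvement of the base in Proposition 12 would refute that hypothesis, as would a single $\varepsilon$ in Theorem 13 or Theorem 15.

## 5 Conclusion

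Model checking takes exponentially less time than enumerating subteams in two settings: for $r$-laminar formulas when $r$ and the number of outer splits are fixed, and for arbitrary formulas when the number of dependence atoms is fixed. The first result comes from a counting theorem for partitions whose parts obey constraints of bounded width. The savings we prove are extremely small, and we have not tried to optimise them.

Our results do not cover all formulas with a bounded number of splits. The remaining case has unboundedly many atoms and contains, below a split, a conjunction with splits on both sides. The table of such a conjunction need not have gaps with small blocks. Whether the base 2 can be beaten there is open. It is also open whether, for 2-laminar formulas, $\varepsilon$ can be made independent of the number of splits. By Proposition 14, a single such algorithm for any number of splits would compute the chromatic number in time $O^\star((2-\varepsilon)^n)$.

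## A Appendix

### Proof of Proposition 5

The result and the induction on the order are Fischer's [12]. We include a proof of the exact version used above, which is deterministic and allows integer entries. We count arithmetic operations up to factors polynomial in $\log N$. All intermediate integers have $O(\ell+\log N)$ bits.

For $h=3$, the sum is the trace of a product of three matrices, so Strassen's algorithm [21] gives $\eta=3-\log7$.

Let $h\ge4$, and let $\eta\le3-\log7$ be valid for order $h-1$. Cutting the index ranges into pieces of size $Q$ gives the following fact.

> $(\ast)$ Consider a matrix product, or a hyperclique sum of order $h-1$, whose index ranges may differ but all have size at least $Q$. Its cost is $O(Q^{-\eta})$ times the product of the sizes of the ranges.

Put $\rho=(1+2^{-\eta})/2<1$, and let $H$ be the binary entropy function. Choose $\delta\in(0,1/2)$ with $2^{H(\delta)}\rho^{1-\delta}<1$. Then choose an integer $q\ge2$ with $4q^{-\eta\delta}<1$.

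After padding the tables with zeros, assume $N=q^{2m}$. Write $x_1=(y_1,u)$ and $x_2=(y_2,v)$, where $y_1,y_2,u,v\in[q]^m$. For $I\subseteq[m]$, let $\sigma_I$ exchange $u_l$ and $v_l$ for all $l\in I$. Define
$$E_I=\sum_xA_1(x)\,A_2(\sigma_Ix)\,A_3(\sigma_Ix)\prod_{i\ge4}A_i(x),\qquad F_J=\sum_{I\supseteq J}E_I .$$
The required sum is $E_\emptyset=\sum_{J\subseteq[m]}(-1)^{|J|}F_J$.

*Sets $J$ with $|J|\ge\delta m$.* Let $I\supseteq J$. Neither $A_1(x)$ nor $A_2(\sigma_Ix)$ depends on $u_I=(u_l)_{l\in I}$. Fix all variables except $u_I,x_3,\dots,x_h$, and merge these two factors. What remains is a hyperclique sum of order $h-1$. By $(\ast)$, the value $E_I$ costs $O(N^hq^{-\eta\delta m})$. There are at most $4^m$ pairs $(I,J)$, so all these $F_J$ together cost $O(N^h(4q^{-\eta\delta})^m)$.

*Sets $J$ with $|J|<\delta m$.* Put $G_J(x)=\sum_{I\supseteq J}A_2(\sigma_Ix)A_3(\sigma_Ix)$, so that
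$$F_J=\sum_xA_1(x)\,G_J(x)\prod_{i\ge4}A_i(x).$$
Let $\Omega$ be an orbit of the pairs $(u,v)$ under the exchanges at positions outside $J$. Then $|\Omega|\le2^m\le q^m$. For $(u,v)\in\Omega$ we have
$$G_J(x)=\frac{2^{m-|J|}}{|\Omega|}\sum_{(u',v')\in\Omega}(A_2A_3)\bigl(\sigma_J(y_1,u',y_2,v',x_3,\dots,x_h)\bigr),$$
which does not depend on the choice of $(u,v)$ in $\Omega$.

The factor $A_2$ ignores $y_2$, and $A_3$ ignores $x_3$. So, for fixed $y_1,x_4,\dots,x_h$, these values of $G_J$ form a matrix product with outer indices $x_3,y_2$ and inner range $\Omega$. Once they are known, the contribution of $\Omega$ to $F_J$, for fixed $y_2$ and $x_3$, is a hyperclique sum of order $h-1$. Its variables are $y_1$, the pair $(u,v)\in\Omega$, and $x_4,\dots,x_h$.

By $(\ast)$, both steps cost $O(N^hq^{-2m}|\Omega|^{1-\eta})$ for the orbit $\Omega$. The orbit of $(u,v)$ has size $2^a$, where $a$ is the number of $l\notin J$ with $u_l\ne v_l$. Therefore
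$$q^{-2m}\sum_\Omega|\Omega|^{1-\eta}=\Bigl(\tfrac1q+\bigl(1-\tfrac1q\bigr)2^{-\eta}\Bigr)^{m-|J|}\le\rho^{(1-\delta)m}.$$
There are at most $2^{H(\delta)m}$ sets $J$ with $|J|<\delta m$ (see, e.g., [15]). Together they cost $O(N^h(2^{H(\delta)}\rho^{1-\delta})^m)$.

Both totals are $O(N^h\gamma^m)$ for a constant $\gamma<1$. Since $m=\frac12\log_qN$, this saves a fixed power of $N$. ∎

### Proof of Theorem 16

We use the encoding of assignments by half-size subsets that is familiar from reductions to hitting set [9]. Fix $q\ge2$ and put $\delta=\varepsilon/4$. The sparsification lemma [17] writes a $q$-CNF, in time $O^\star(2^{\delta n})$, as a disjunction of at most $2^{\delta n}$ $q$-CNFs in which every variable occurs a bounded number of times. In this proof, "bounded" means bounded in terms of $q$ and $\delta$. Consider one of these CNFs, and assume that it has no empty clause.

Choose $a\ge2$ such that $g=\lfloor\log\binom{2a}{a}\rfloor$ satisfies $2a\le(1+\delta)g$. Divide the variables into $\lceil n/g\rceil$ groups of size at most $g$. For each group, create a block of $2a$ rows, and fix a surjection from the $a$-subsets of the block onto the assignments of the group. The resulting team $T$ has $k\le(1+\delta)n+2a$ rows.

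We define two families of subsets of $T$.

- For each clause, consider the blocks of the groups that it mentions. For every choice of one $a$-subset in each of these blocks that falsifies the clause, put the union of the chosen subsets into $\mathcal F_1$.
- Let $\mathcal F_2$ consist of all $(a+1)$-subsets of single blocks.

The CNF is satisfiable exactly if $T=S_1\cup S_2$, where $S_i$ contains no member of $\mathcal F_i$. Indeed, given a satisfying assignment, let $S_1$ encode it and let $S_2$ be the complement. Conversely, $S_2$ has at most $a$ rows in each block, so $S_1$ has at least $a$. Any choice of $a$ rows of $S_1$ from each block encodes a satisfying assignment.

The members of $\mathcal F_i$ have between 2 and $qa$ rows, and every row lies in a bounded number of them. So we can greedily divide $\mathcal F_i$ into a bounded number of subfamilies, each consisting of disjoint sets of one size.

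Let the variables $Y$ hold a binary name of the row. For a subfamily of sets of size $j$, let fresh variables $X$ hold a name of the member containing the row. Rows in no member receive names of their own. The disjunction of $j-1$ copies of $\mathsf{dep}(X;Y)$ says that every $X$-value occurs with at most $j-1$ different $Y$-values. It is therefore $j$-coherent, and it holds in $S\subseteq T$ exactly if $S$ contains no member of the subfamily.

Let $\kappa_i$ be the conjunction of these formulas over all subfamilies of $\mathcal F_i$. Both $\kappa_1$ and $\kappa_2$ are $qa$-coherent and have a bounded number of atoms. The CNF is satisfiable exactly if $T\models\kappa_1\lor\kappa_2$. Under either assumption, the total time is
$$O^\star\bigl(2^{\delta n+(1-\varepsilon)(1+\delta)n}\bigr)\le O^\star\bigl(2^{(1-\varepsilon/2)n}\bigr).\qquad∎$$
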